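# Boundary Control of Semilinear Elliptic Equations under a Pointwise Gradient Constraint: Square Integrable Multipliers and Convexity of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $-\Delta y+\varphi(y)=0$, with $\varphi$ nondecreasing, in a smooth bounded domain $\Omega\subset R^n$. The control is an unconstrained Dirichlet, Neumann, or Robin datum with quadratic cost in $L^2(\Gamma)$, and the state must satisfy $|\nabla y|\le\delta$ in all of $\Omega$. Such controls do not produce states in $C^1(\bar\Omega)$, so the usual multiplier rule does not apply. If $\Omega$ is convex or $n=2$, we prove optimality conditions of Fritz John type in which the multiplier is a function in $L^2(\Gamma)$ and the adjoint state lies in $H^1(\Omega)$. The conditions are normal if $\varphi$ is linear or the constraint is inactive on an open part of $\Gamma$, and then optimal Neumann and Robin controls belong to $H^1(\Gamma)$. Conversely, in every nonconvex domain with connected boundary and $n\ge3$, there is a smooth target for the Laplace equation whose multiplier is not even in $L^{3/2}(\Gamma)$.

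**Key Words.** Optimal control, Boundary control, Gradient constraints, Semilinear elliptic equations, Regularity of Lagrange multipliers.

**AMS Classification.** 49K20, 49N60, 35J25.

## 1. Introduction

Optimality conditions for pointwise gradient constraints are usually obtained by choosing a control space that makes the gradient continuous. Mackenroth [15] took distributed controls in $H^1(\Omega)$ and boundary controls in $H^{5/2}(\Gamma)$, and imposed the constraint away from $\Gamma$. Casas and Fernández [5] objected that such spaces are unrealistic. They treated distributed controls in $L^r(\Omega)$, $r>n$, with constraints up to the boundary. Their multiplier is a measure, and their adjoint state belongs to $L^t(\Omega)$ for $t<n/(n-1)$. This framework underlies the later work on finite elements [7], [16] and on polygonal domains [20]. Further regularity was obtained in one dimension by Brenner, Sung, and Wollner [3], and for constraints on the state itself by Casas, Mateos, and Vexler [6].

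The method of [5] does not reach boundary controls, since even continuous boundary data may produce an unbounded gradient. Gong and Tan [10] mention boundary control with gradient constraints as a possible variant of their formulation in energy spaces. Schiela [18] gives an abstract theory for discontinuous states, with measures as multipliers. We know of no optimality system with pointwise complementarity for $L^2(\Gamma)$ controls and a gradient constraint up to the boundary. The difficulty is that such a system contains the product of the multiplier with the gradient of the optimal state, which may be discontinuous.

We show that in convex domains and in plane domains the multiplier is a square integrable function on $\Gamma$, so that this product is defined. Among smooth domains with connected boundary, no others have this property. The equation has constant coefficients and no source term, because we use the subharmonicity of $|\nabla y|^2$.

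Geometry enters as follows. The linearized constraint $z\mapsto\nabla\bar y\cdot\nabla z$ is an oblique derivative operator, which degenerates where $\nabla\bar y$ is tangent to $\Gamma$. For smooth fields and $n\ge3$, Hörmander [12] and Egorov and Kondrat'ev [9] showed that solvability depends on the direction in which the field turns through tangency. Our field is only bounded, but its length is maximal at the active points. There Hopf's lemma and convexity force the favorable direction. We express this by an integral inequality that survives penalization.

Several tools are borrowed. The boundary identity behind that inequality is the one in Reilly's formula [17]; see also [11, Chapter 3]. The adapted penalization follows Barbu [2], and testing with a resolvent goes back to Brezis and Stampacchia [4]. In the plane we use an infinitesimal form of the multiplication by outer functions that Baratchart, Leblond, and Seyfert [1] apply to an extremal problem in the Hardy space of the disk. Without a state equation, integrability of the multiplier of a gradient constraint is known from optimal transport [8].

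The problem is formulated in Section 2 and the main results are stated in Section 3. Section 4 contains the estimate of the multiplier. The main theorems are proved in Sections 5 and 6. Section 7 adds bounds on the control in the Dirichlet case.

## 2. The Boundary Control Problem

Let $\Omega\subset R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nu$. The state equation is

$$-\Delta y+\varphi(y)=0\ \text{ in }\Omega,\qquad By:=\alpha\,\partial_\nu y+\beta y=u\ \text{ on }\Gamma. \tag{2.1}$$

Here $\alpha,\beta\ge0$ are constants with $\alpha+\beta>0$, and $\varphi\in C^1(R)$ is nondecreasing with $\varphi(0)=0$.

We write $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Gamma)$. The symbols $\nabla_\Gamma$, $\operatorname{div}_\Gamma$, $\Delta_\Gamma$ denote the tangential operators, and $d(x)=\operatorname{dist}(x,\Gamma)$.

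The following facts are classical; see [19, Chapter 7] and [14]. The harmonic extension $\mathcal Hv(x)=\int_\Gamma P(x,\xi)v(\xi)\,d\xi$ is continuous from $H^s(\Gamma)$ to $H^{s+1/2}(\Omega)$ for $s\ge0$, and has nontangential limit $v$ almost everywhere. The Poisson kernel satisfies

$$P(x,\xi)\ge c\,d(x)\,|x-\xi|^{-n}. \tag{2.2}$$

The operator $\Lambda v=\partial_\nu\mathcal Hv$ is an elliptic pseudodifferential operator of order one. With $Tv=\nabla_\Gamma v+(\Lambda v)\nu$ we have $\nabla\mathcal Hv=\mathcal HTv$.

We take states in

$$Y=\{y\in H^1(\Omega):\ \Delta y\in L^2(\Omega),\ y|_\Gamma\in H^1(\Gamma)\}.$$

Each $y\in Y$ is written $y=\mathcal Hv+y^0$, with $v=y|_\Gamma$ and $y^0\in H^2(\Omega)\cap H^1_0(\Omega)$. Its gradient has the trace

$$\nabla y|_\Gamma=Tv+(\partial_\nu y^0)\nu=\nabla_\Gamma y+(\partial_\nu y)\nu\in L^2(\Gamma)^n.$$

For $0\le a\in L^\infty(\Omega)$ and $\zeta\in H^1(\Gamma)$, let $S_a\zeta\in Y$ be the solution of $-\Delta z+az=0$ with $z|_\Gamma=\zeta$. The maximum principle gives $|S_a\zeta|\le\mathcal H|\zeta|$. Hence

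$$\|S_a\zeta\|_{L^2(\Omega)}+\|S_a\zeta-\mathcal H\zeta\|_{H^2(\Omega)}\le C\|\zeta\|_0, \tag{2.3}$$

where $C$ depends only on $\Omega$ and $\|a\|_\infty$.

Given $y_d\in L^2(\Omega)$, $N>0$, and $\delta>0$, the control problem is

$$\text{(P)}\quad\begin{cases}\text{Minimize } J(y)=\dfrac12\displaystyle\int_\Omega(y-y_d)^2+\frac N2\int_\Gamma u^2,\\[2mm] (y,u)\in Y\times L^2(\Gamma)\text{ satisfies (2.1) and } |\nabla y|\le\delta\text{ in }\Omega.\end{cases}$$

The control determines the state if $\beta>0$ or $\varphi$ is strictly increasing. To cover all cases we use $y$ as the variable, with $u=By$. Thus

$$J'(y)z=\int_\Omega(y-y_d)z+N\int_\Gamma u\,Bz.$$

A feasible $\bar y$, with control $\bar u$, is a *local solution* if, for some $\rho>0$, it minimizes $J$ among the feasible $y$ with

$$\|By-\bar u\|_0+\|y-\bar y\|_0\le\rho. \tag{2.4}$$

This includes every control that is locally optimal in the sense of $L^2(\Gamma)$.

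**Theorem 1.** *Problem* (P) *has a global solution. If $\varphi$ is linear, there is no other local solution.*

*Proof.* The state $y=0$ is feasible. A minimizing sequence is bounded in $W^{1,\infty}(\Omega)$, so a subsequence converges uniformly and weakly in $Y$. The limit is feasible and $J$ is weakly lower semicontinuous. For linear $\varphi$ the problem is strictly convex. □

The next lemma shows that it is equivalent to impose the constraint almost everywhere on $\Gamma$.

**Lemma 1.** *Let $y\in Y$ satisfy $\Delta y=\varphi(y)$, with $\varphi(y)$ and $\varphi'(y)$ bounded. Then $y\in C^2(\Omega)$ and $y^0\in H^3(\Omega)\cap C^1(\bar\Omega)$. The trace $F=\nabla y|_\Gamma$ is almost everywhere the nontangential limit of $\nabla y$, and $|\nabla y|\le\mathcal H|F|$ in $\Omega$.*

*Proof.* All but the last assertion follow from elliptic regularity and $\nabla y=\mathcal HTv+\nabla y^0$. Let $e$ be a unit vector. The function
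$$\partial_ey-\mathcal H(F\cdot e)=\partial_ey^0-\mathcal H(\partial_ey^0|_\Gamma)$$
is continuous in $\bar\Omega$ and vanishes on $\Gamma$. Hence $w=\partial_ey-\mathcal H|F|$ has nonpositive upper limit at $\Gamma$. In the set $\{w>0\}$ we have $\Delta w=\varphi'(y)\partial_ey\ge0$, so this set is empty. □

## 3. Optimality Conditions

**Theorem 2.** *Assume that $\Omega$ is convex or that $n=2$. Let $\bar y$ be a local solution of* (P) *with control $\bar u$. Then there exist $\bar\lambda\in\{0,1\}$, $\bar\mu\in L^2(\Gamma)$, and $\bar p\in H^1(\Omega)$ such that*

$$\bar\lambda+\|\bar\mu\|_0>0, \tag{3.1}$$

$$\bar\mu\ge0,\qquad\bar\mu\,(\delta-|\nabla\bar y|)=0\quad\text{a.e. on }\Gamma, \tag{3.2}$$

$$-\Delta\bar p+\varphi'(\bar y)\bar p=\bar\lambda(\bar y-y_d)\quad\text{in }\Omega, \tag{3.3}$$

$$\bar p=-\bar\lambda N\alpha\bar u-\bar\mu\,\partial_\nu\bar y\quad\text{on }\Gamma, \tag{3.4}$$

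$$\partial_\nu\bar p=\bar\lambda N\beta\bar u-\operatorname{div}_\Gamma(\bar\mu\nabla_\Gamma\bar y)\quad\text{in }H^{-1}(\Gamma). \tag{3.5}$$

*Suppose in addition that one of the following holds:*

H1. *$\varphi$ is linear.*

H2. *$|\nabla\bar y|<\delta$ almost everywhere on some nonempty open subset of $\Gamma$.*

*Then $\bar\lambda=1$ and, if $\alpha>0$, we have $\bar u\in H^1(\Gamma)$ and $\bar y\in H^{5/2}(\Omega)$.*

The proof is given in Section 5. Put $\bar S=S_{\varphi'(\bar y)}$. If (3.3) and (3.4) hold and $z=\bar S\zeta$, Green's formula gives

$$\bar\lambda J'(\bar y)z+\int_\Gamma\bar\mu\,\nabla\bar y\cdot\nabla z=\big\langle\bar\lambda N\beta\bar u-\operatorname{div}_\Gamma(\bar\mu\nabla_\Gamma\bar y)-\partial_\nu\bar p,\ \zeta\big\rangle. \tag{3.6}$$

In that case (3.5) is equivalent to

$$\bar\lambda J'(\bar y)z+\int_\Gamma\bar\mu\,\nabla\bar y\cdot\nabla z=0\qquad\forall z\in\bar S(H^1(\Gamma)). \tag{3.7}$$

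**Remark 1.** For Dirichlet control ($\alpha=0$, $\beta=1$), (3.4) is the boundary condition of the adjoint state, as in [5, (3.11)], and (3.5) is the equation for the control. For Neumann control ($\alpha=1$, $\beta=0$) the roles are exchanged; compare [5, (6.7)]. If $\bar\lambda=1$, the Neumann control is given pointwise by

$$\bar u=-\frac{\bar p}{N+\bar\mu}.$$

**Remark 2.** Optimal states need not belong to $C^1(\bar\Omega)$. Take Dirichlet control, $\varphi=0$, and any harmonic $y$ with $|\nabla y|\le\delta$. Choose $\psi\in H^2(\Omega)\cap H_0^1(\Omega)$ with $\partial_\nu\psi=Ny$ on $\Gamma$, and put $y_d=y+\Delta\psi$. Then $J'(y)$ vanishes on harmonic functions, so $y$ is optimal.

The geometric hypothesis of Theorem 2 cannot be dropped.

**Theorem 3.** *Let $n\ge3$, let $\Omega$ be nonconvex with $\Gamma$ connected, and let $\varphi=0$. For any $\alpha,\beta,N,\delta$ as above there is $y_d\in C^\infty(\bar\Omega)$ with the following properties. The solution $\bar y$ of* (P) *is affine. There is a measure $\bar\mu\ge0$ on $\Gamma$ such that a number $\lambda$ and a real Borel measure $\mu$ on $\Gamma$ satisfy*

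$$\lambda J'(\bar y)z+\int_\Gamma\nabla\bar y\cdot\nabla z\,d\mu=0\quad\text{for all harmonic } z\in C^\infty(\bar\Omega) \tag{3.8}$$

*if and only if $\mu=\lambda\bar\mu$. Finally,*

$$\bar\mu\notin L^r(\Gamma),\qquad r=\frac{2n-3}{2n-4}\le\frac32.$$

*If some segment contained in $\bar\Omega$, with endpoints in $\Omega$, meets $\Gamma$ in a set of positive length, then $y_d$ can be chosen so that $\bar\mu$ is not absolutely continuous.*

This is proved in Section 6. Together, the two theorems give a characterization.

**Corollary 1.** *Let $\Gamma$ be connected. The system* (3.1)–(3.5) *has a solution with $\bar\mu\in L^2(\Gamma)$ for all data and all local solutions of* (P) *if and only if $n=2$ or $\Omega$ is convex.*

A multiplier in $L^2(\Gamma)$ also gives rates for the penalty method that do not depend on the dimension.

**Corollary 2.** *Let $\varphi$ be linear, and let $\Omega$ be convex or $n=2$. For $\gamma>0$, let $y_\gamma$ minimize $J(y)+\frac\gamma2\|(|\nabla y|-\delta)_+\|_0^2$ among the solutions $y\in Y$ of $\Delta y=\varphi(y)$. Then*

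$$\|y_\gamma-\bar y\|^2_{L^2(\Omega)}+N\|By_\gamma-\bar u\|_0^2\le\frac{\delta^2\|\bar\mu\|_0^2}{\gamma},\qquad\|(|\nabla y_\gamma|-\delta)_+\|_0\le\frac{2\delta\|\bar\mu\|_0}{\gamma}.$$

*Proof.* Put $g=(|\nabla y_\gamma|-\delta)_+$ on $\Gamma$. By (3.7) and (3.2), $J'(\bar y)(y_\gamma-\bar y)\ge-\delta(\bar\mu,g)$. Expanding $J$ in the inequality $J(y_\gamma)+\frac\gamma2\|g\|_0^2\le J(\bar y)$, we get
$$\|y_\gamma-\bar y\|^2_{L^2(\Omega)}+N\|By_\gamma-\bar u\|_0^2+\gamma\|g\|_0^2\le2\delta\|\bar\mu\|_0\|g\|_0.$$
Both estimates follow. □

## 4. Study of a Penalized Problem

Fix a local solution $\bar y$ and put $\bar v=\bar y|_\Gamma$. All functions that satisfy (2.4) and $|\nabla y|\le\delta$ take their values in one bounded interval. By changing $\varphi$ outside a larger interval, we may assume that $\varphi$ and $\varphi'$ are bounded.

For $v\in H^1(\Gamma)$, let $y_v\in Y$ be the unique solution of $\Delta y=\varphi(y)$ with trace $v$. We have
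$$y_v-y_w=S_a(v-w),\qquad a=\int_0^1\varphi'\big(y_w+s(y_v-y_w)\big)\,ds.$$
By (2.3), weak convergence of $v$ in $H^1(\Gamma)$ implies strong convergence of $y_v$ in $L^2(\Omega)$ and of $y_v^0$ in $H^2(\Omega)$. If $a_j\to a$ boundedly and in measure, then $S_{a_j}\zeta-S_a\zeta\to0$ in $H^2(\Omega)$. Therefore $v\mapsto y_v$ has the Gâteaux derivative $S_{\varphi'(y_v)}$.

For $k\ge1$ and $\mathbf s\in R^n$, define

$$G_k(\mathbf s)=\frac{|\mathbf s|^2}{2k}+\frac k2(|\mathbf s|-\delta)_+^2,\qquad b_k(t)=\frac1k+k\Big(1-\frac{\delta}{\sqrt t}\Big)_+.$$

The function $b_k$ is bounded, Lipschitz, and nondecreasing. The mapping $\nabla G_k(\mathbf s)=b_k(|\mathbf s|^2)\mathbf s$ is Lipschitz and strongly monotone with modulus $1/k$. By the direct method, the functional

$$J(y_v)+\frac12\int_\Omega(y_v-\bar y)^2+\int_\Gamma G_k(\nabla y_v)$$

has a minimizer $v_k$ among the $v\in H^1(\Gamma)$ for which $y_v$ satisfies (2.4). We write $y_k=y_{v_k}$, $u_k=By_k$, and $S_k=S_{\varphi'(y_k)}$. On $\Gamma$ we put

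$$F_k=\nabla y_k,\qquad m_k=b_k(|F_k|^2),\qquad M_k=m_kF_k,\qquad q_k=M_k\cdot\nu.$$

**Lemma 2.** *We have $v_k\rightharpoonup\bar v$ in $H^1(\Gamma)$ and $u_k\to\bar u$ in $L^2(\Gamma)$. For large $k$, the functional*

$$\ell_k(\zeta)=\int_\Gamma M_k\cdot\nabla z+N\int_\Gamma u_kBz+\int_\Omega(2y_k-y_d-\bar y)z,\qquad z=S_k\zeta, \tag{4.1}$$

*vanishes on $H^1(\Gamma)$.*

*Proof.* Comparison with $\bar v$ gives

$$J(y_k)+\frac12\int_\Omega(y_k-\bar y)^2+\frac k2\|(|F_k|-\delta)_+\|_0^2\le J(\bar y)+\frac Ck.$$

So $\{v_k\}$ is bounded in $H^1(\Gamma)$. The state $y^*$ of a weak limit point satisfies (2.4) and $|\nabla y^*|\le\delta$ on $\Gamma$. By Lemma 1 it is feasible, whence $J(y^*)\ge J(\bar y)$. It follows that $y^*=\bar y$ and $J(y_k)\to J(\bar y)$. Thus $u_k\rightharpoonup\bar u$ with convergence of the norms, and the convergence is strong. For large $k$ the inequality (2.4) is strict, and $\ell_k=0$ is the Euler equation. □

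From now on $k$ is large, and $c,C$ are positive constants independent of $k$. The purpose of this section is the following estimate.

**Theorem 4.** *Assume one of the following:*

(i) *$\Omega$ is convex and $\bar y$ is not affine;*

(ii) *all principal curvatures of $\Gamma$ are positive;*

(iii) *$n=2$.*

*Then*

$$\|M_k\|_0+\|q_k\|_{1/2}\le C\big(1+\|M_k\|_{L^1(\Gamma)}\big). \tag{4.2}$$

We shall take $\zeta=q_k$ in (4.1). Of the four lemmas that we need, the first shows that this is allowed.

**Lemma 3.** *We have $v_k\in H^2(\Gamma)$ and $F_k,M_k\in H^1(\Gamma)^n$. If $\alpha>0$, then*

$$\|v_k\|_2+\|u_k\|_1\le C\big(1+\|M_k\|_0+\|q_k\|_{1/2}\big). \tag{4.3}$$

*Proof.* We omit the index $k$. With $h=\partial_\nu y^0$ we have
$$F=Tv+h\nu,\qquad u=(\alpha\Lambda+\beta)v+\alpha h.$$
Since $\varphi(y)$ is bounded in $H^1(\Omega)$, we have $\|h\|_{3/2}\le C$.

*Step 1: The resolvent.* For $0<t\le1$ put
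$$R=(I-t\Delta_\Gamma)^{-1},\qquad A=-\Delta_\Gamma R=\frac{I-R}t,\qquad\mathcal E(g)=(Ag,g),\qquad X=\|Rv\|_2.$$
The operator $R$ has a symmetric kernel $r_t\ge0$, and $R1=1$. Hence

$$(Ag,\tilde g)=\frac1{2t}\iint r_t(\xi,\xi')\,\big(g(\xi)-g(\xi')\big)\cdot\big(\tilde g(\xi)-\tilde g(\xi')\big)\,d\xi\,d\xi'. \tag{4.4}$$

By the spectral theorem, uniformly in $t$,
$$\|\nabla_\Gamma Rg\|_0^2\le\mathcal E(g)\le\|\nabla_\Gamma g\|_0^2,\qquad\|tRg\|_1\le C\sqrt t\,\|g\|_0,\qquad|(Ag,\tilde g)|\le C\|g\|_{3/2}\|\tilde g\|_{1/2}.$$
For a scalar pseudodifferential operator $Q$ we have

$$QA-AQ=-\frac1t(QR-RQ)=R[\Delta_\Gamma,Q]R, \tag{4.5}$$

and the order of $[\Delta_\Gamma,Q]$ exceeds that of $Q$ by at most one.

Take $Q=T$, componentwise, or $Q=\alpha\Lambda+\beta$ with $\alpha>0$. Ellipticity and (4.5) give
$$X\le C(\|QRv\|_1+\|v\|_0)\le C(\|RQv\|_1+\sqrt t\,X+1).$$
So, for small $t$,

$$X\le C\big(1+\mathcal E(F)^{1/2}\big),\qquad\text{and}\qquad X\le C\big(1+\mathcal E(u)^{1/2}\big)\ \text{ if }\alpha>0. \tag{4.6}$$

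*Step 2: Regularity for fixed $k$.* Let $z=S_k(Av)$. By (2.3) and (4.5),
$$\|\nabla z-A(F-h\nu)\|_0+\|Bz-A(u-\alpha h)\|_0+\|z\|_{L^2(\Omega)}\le CX.$$
From $\ell_k(Av)\le0$ and $|(Ah,u)|\le C\mathcal E(u)^{1/2}$ we obtain

$$(AF,M)+\frac N2\mathcal E(u)\le(A(h\nu),M)+C(1+\|M\|_0)(1+X). \tag{4.7}$$

Since $M=\nabla G_k(F)$, formula (4.4) gives $(AF,M)\ge\mathcal E(F)/k$ and $\mathcal E(M)\le C_k\mathcal E(F)$. Also $(A(h\nu),M)\le C\mathcal E(M)^{1/2}$. By (4.6) and (4.7), $\mathcal E(F)$ and $X$ stay bounded as $t\to0$. Hence $v\in H^2(\Gamma)$ and $F,M\in H^1(\Gamma)^n$.

*Step 3: The uniform bound.* Apply (4.5) to multiplication by $\nu$. This gives
$$(A(h\nu),M)\le(Ah,q)+C\|h\|_1\|M\|_0\le C(\|q\|_{1/2}+\|M\|_0).$$
If $\alpha>0$, we drop $(AF,M)\ge0$ from (4.7) and use (4.6) to get
$$X^2\le C\|q\|_{1/2}+C(1+\|M\|_0)(1+X).$$
Letting $t\to0$ yields (4.3). □

Let $\mathrm{II}(\mathbf t)=\mathbf t\cdot\partial_{\mathbf t}\nu$ be the second fundamental form of $\Gamma$, and let $\kappa$ be its trace. Both are nonnegative if $\Omega$ is convex. The next inequality is the central step.

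**Lemma 4.** *Let $y\in Y$ satisfy $y|_\Gamma\in H^2(\Gamma)$ and $\Delta y\in H^1(\Omega)$. Put $m=b_k(|\nabla y|^2)$ on $\Gamma$. Then*

$$\begin{aligned}2\int_\Gamma m\nabla_\Gamma y\cdot\nabla_\Gamma(m\,\partial_\nu y)\ \ge{}&\int_\Omega\mathcal H(m^2)\big(|D^2y|^2+\nabla y\cdot\nabla\Delta y\big)\\&+\int_\Gamma m^2\big(\mathrm{II}(\nabla_\Gamma y)+\kappa(\partial_\nu y)^2-\partial_\nu y\,\Delta y\big).\end{aligned} \tag{4.8}$$

*Proof.* Suppose first that $y\in C^\infty(\bar\Omega)$, so that $m$ is Lipschitz. Put $w=|\nabla y|^2$. An integration by parts on $\Gamma$ removes the derivatives of $m$ and turns the left-hand side into
$$\int_\Gamma m^2\big(\nabla_\Gamma y\cdot\nabla_\Gamma\partial_\nu y-\partial_\nu y\,\Delta_\Gamma y\big).$$
On $\Gamma$ we have
$$\nabla_\Gamma y\cdot\nabla_\Gamma\partial_\nu y=D^2y(\nabla_\Gamma y,\nu)+\mathrm{II}(\nabla_\Gamma y),\qquad\Delta_\Gamma y=\Delta y-\kappa\,\partial_\nu y-D^2y(\nu,\nu).$$
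Hence the factor of $m^2$ equals
$$\tfrac12\partial_\nu w+\mathrm{II}(\nabla_\Gamma y)+\kappa(\partial_\nu y)^2-\partial_\nu y\,\Delta y.$$

Let $\tilde w=\mathcal H(w|_\Gamma)$, so that $m^2$ is the trace of $b_k^2(\tilde w)$. Green's formula, applied to $\tilde w$ and to $w-\tilde w$, gives
$$\int_\Gamma m^2\partial_\nu w=\int_\Omega\nabla\big(b_k^2(\tilde w)\big)\cdot\nabla\tilde w+\int_\Omega\mathcal H(m^2)\Delta w.$$
The first term on the right is nonnegative because $b_k^2$ is nondecreasing. Since $\frac12\Delta w=|D^2y|^2+\nabla y\cdot\nabla\Delta y$, we obtain (4.8).

In the general case, approximate $y|_\Gamma$ in $H^2(\Gamma)$ and $\Delta y$ in $H^1(\Omega)$ by smooth data. The corresponding solutions $y^j$ converge to $y$ in $H^2(\Omega)$, and $\nabla y^j\to\nabla y$ in $H^1(\Gamma)^n$. For a subsequence, $m^j\to m$ boundedly and almost everywhere. Since $\nabla G_k$ is Lipschitz, $m^j\nabla y^j\to m\nabla y$ strongly in $L^2(\Gamma)^n$ and weakly in $H^1(\Gamma)^n$. Every term of (4.8) therefore passes to the limit. □

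The Hessian term in (4.8) is bounded from below by a quantitative form of Hopf's lemma.

**Lemma 5.** *Let $\Omega$ be convex and let $\omega$ be a ball with $\bar\omega\subset\Omega$. There is $c>0$ such that, whenever $y\in C^2(\Omega)$ and $\nabla y$ has a nontangential limit $F(\xi)$ at $\xi\in\Gamma$,*

$$\int_\Omega P(x,\xi)|D^2y|^2\,dx\ge c\int_\omega\big(|D^2y|^2+|F(\xi)-\nabla y|^2\big)\,dx.$$

*Proof.* By (2.2), $P\ge c$ on $\omega\times\Gamma$, which accounts for the first term. For the second, integrate along the segments from $\xi$ to the points of $\omega$. With $\omega_t=\xi+t(\omega-\xi)$ we get
$$\int_\omega|F(\xi)-\nabla y|^2\le C\int_0^1t^{-n}\int_{\omega_t}|D^2y|^2\,dx\,dt.$$
The function $d$ is concave in $\Omega$. So $ct\le d(x)\le|x-\xi|\le Ct$ for $x\in\omega_t$. For each $x\in\bigcup_t\omega_t$ it follows from (2.2) that
$$\int_{\{t:\,x\in\omega_t\}}t^{-n}\,dt\le C|x-\xi|^{1-n}\le CP(x,\xi).$$
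Fubini's theorem completes the proof. □

In the plane, holomorphic functions take the place of convexity.

**Lemma 6.** *If $n=2$, then $\|M_k\|_0\le C(1+\|M_k\|_{L^1(\Gamma)})$.*

*Proof.* We omit $k$ and identify $R^2$ with the complex plane. Choose a point $x_j$ in each bounded component of $R^2\setminus\bar\Omega$.

Let $\chi\in C^\infty(\Gamma)$ be real. There are real numbers $a_j$, with $|a_j|\le C\|\chi\|_0$, such that $\mathcal H\chi-\sum a_j\log|x-x_j|$ has a single-valued harmonic conjugate $\chi^*$. We normalize $\chi^*$ to vanish at a fixed point of $\Omega$, and put $g=\mathcal H\chi+i\chi^*$. Conjugation is continuous in $L^2(\Gamma)$, and $H^{1/2}(\Omega)\subset L^4(\Omega)$. Hence
$$\|g\|_0+\|g\|_{L^4(\Omega)}+\|\bar\partial g\|_{L^\infty(\Omega)}\le C\|\chi\|_0.$$

The function $\Phi=\partial_1y-i\partial_2y$ is continuous in $\bar\Omega$ by Lemma 3. It is bounded in $L^4(\Omega)$ uniformly in $k$, and $\bar\partial\Phi=\varphi(y)/2$. Therefore
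$$\|\Phi g\|_{L^2(\Omega)}+\|\bar\partial(\Phi g)\|_{L^4(\Omega)}\le C\|\chi\|_0.$$
Subtract from $\Phi g$ the Cauchy transform of $\bar\partial(\Phi g)$, and then a sum $\sum c_j/(x-x_j)$ that removes the periods. Both corrections are continuous in $\bar\Omega$ and bounded by $C\|\chi\|_0$. What remains has the form $\partial_1\tilde z-i\partial_2\tilde z$, where $\tilde z\in C^1(\bar\Omega)$ is real, harmonic, and of mean zero.

Let $z=S_k(\tilde z|_\Gamma)$. Then $\|z-\tilde z\|_{W^{2,4}(\Omega)}\le C\|\tilde z\|_{L^4(\Omega)}\le C\|\chi\|_0$. Consequently
$$\partial_1z-i\partial_2z=\Phi g+r,\qquad\|r\|_{C(\bar\Omega)}+\|z\|_{H^1(\Omega)}\le C\|\chi\|_0.$$

On $\Gamma$ we have $F\cdot\nabla z=|F|^2\chi+\operatorname{Re}(\bar\Phi r)$. Also $|u|\le C(1+|F|)$, because $H^1(\Gamma)\subset L^\infty(\Gamma)$. The equation $\ell_k(\tilde z|_\Gamma)=0$ now gives
$$\Big|\int_\Gamma m|F|^2\chi\Big|\le C\big(1+\|M\|_{L^1(\Gamma)}+\big\||F|^2\big\|_0\big)\|\chi\|_0.$$
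Since $m\ge k/2$ where $|F|\ge2\delta$, we have $|F|^2\le4\delta^2+\frac2km|F|^2$. Take the supremum over $\chi$ and absorb the last term, which is finite because $F$ is continuous. For large $k$ we get
$$\big\|m|F|^2\big\|_0\le C(1+\|M\|_{L^1(\Gamma)}).$$
Finally, $|M|\le\delta+m|F|^2/\delta$. □

*Proof of Theorem 4.* We omit $k$. Put $z=S_kq$ and $I=\int_\Gamma m\nabla_\Gamma y\cdot\nabla_\Gamma q$. Then
$$\int_\Gamma M\cdot\nabla z=\int_\Gamma q\,\partial_\nu z+I\ge\int_\Omega|\nabla z|^2+I.$$
We have $\|\partial_\nu z\|_{-1/2}\le C\|q\|_{1/2}$. So $\ell_k(q)\le0$ implies
$$\int_\Omega|\nabla z|^2+I\le C(1+\alpha\|u\|_{1/2})\|q\|_{1/2}.$$
The trace theorem gives $\|q\|_{1/2}^2\le C(\int_\Omega|\nabla z|^2+\|q\|_0^2)$. If $\alpha>0$, interpolation and (4.3) give
$$\|u\|_{1/2}^2\le C\|u\|_0\|u\|_1\le C(1+\|M\|_0+\|q\|_{1/2}).$$
By Young's inequality,

$$c\|q\|_{1/2}^2+I\le C\big(1+\|M\|_0+\|q\|_0^2\big). \tag{4.9}$$

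Now apply Lemma 4. We have $\nabla y\cdot\nabla\Delta y=\varphi'(y)|\nabla y|^2\ge0$, $|\Delta y|\le C$, and $m\le1+|M|/\delta$. Therefore

$$2I\ge\int_\Gamma m^2\big(\Theta+\mathrm{II}(\nabla_\Gamma y)+\kappa(\partial_\nu y)^2\big)-C(1+\|M\|_0)\|q\|_0, \tag{4.10}$$

where $\Theta(\xi)=\int_\Omega P(x,\xi)|D^2y|^2\,dx\ge0$.

In case (iii), (4.10) gives $I\ge-C(1+\|M\|_0^2)$. Then (4.2) follows from (4.9) and Lemma 6.

In case (i), choose a ball $\omega$ with $\bar\omega\subset\Omega$ and $\int_\omega|D^2\bar y|^2>0$. Since $y_k\to\bar y$ in $H^2(\omega)$, Lemma 5 gives both $\Theta\ge c$ and $|F|^2\le C(\Theta+1)$. Hence $\Theta\ge c|F|^2$ almost everywhere, and the curvature terms in (4.10) are nonnegative. In case (ii) the curvature terms themselves are at least $c|F|^2$. In both cases (4.9) and (4.10) yield
$$\|q\|_{1/2}^2+\|M\|_0^2\le C(1+\|q\|_0^2).$$
The inclusion $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ is compact, so $\|q\|_0\le\varepsilon\|q\|_{1/2}+C_\varepsilon\|q\|_{L^1(\Gamma)}$. Since $|q|\le|M|$, this proves (4.2). □

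## 5. Proof of Theorem 2

The first two steps produce $\bar\lambda$ and $\bar\mu\in L^2(\Gamma)$ satisfying (3.1), (3.2), (3.7), and

$$\bar\mu\,\partial_\nu\bar y\in H^{1/2}(\Gamma),\qquad\bar v\in H^2(\Gamma)\ \text{ if }\bar\lambda\alpha>0. \tag{5.1}$$

By Lemma 1, $\bar v\in H^2(\Gamma)$ implies $\bar u\in H^1(\Gamma)$ and $\bar y\in H^{5/2}(\Omega)$.

*Step 1: $n=2$, or $\bar y$ is not affine.* Put $\theta_k=(1+\|M_k\|_{L^1(\Gamma)})^{-1}$. By Theorem 4, for a subsequence,
$$\theta_k\to\bar\lambda,\qquad\theta_kM_k\rightharpoonup M\ \text{ in }L^2(\Gamma)^n,\qquad M\cdot\nu\in H^{1/2}(\Gamma).$$
Passing to the limit in $\theta_k\ell_k(\zeta)=0$ gives

$$\bar\lambda J'(\bar y)z+\int_\Gamma M\cdot\nabla z=0,\qquad z=\bar S\zeta. \tag{5.2}$$

To identify $M$, let $z_k=S_k(v_k-\bar v)$. By (2.3), $z_k\to0$ in $L^2(\Omega)$ and $z_k-(y_k-\bar y)\to0$ in $H^2(\Omega)$. Lemma 2 then gives $Bz_k\to0$ in $L^2(\Gamma)$. Hence

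$$\theta_k\ell_k(v_k-\bar v)=\int_\Gamma\theta_kM_k\cdot F_k-\int_\Gamma M\cdot\nabla\bar y+o(1). \tag{5.3}$$

The left-hand side is nonpositive. Moreover, $M_k\cdot F_k\ge\delta|M_k|-\delta^2/k$ and $\theta_k\|M_k\|_{L^1(\Gamma)}\to1-\bar\lambda$. Therefore

$$\begin{aligned}\delta(1-\bar\lambda)&\le\liminf\int_\Gamma\theta_kM_k\cdot F_k\le\limsup\int_\Gamma\theta_kM_k\cdot F_k\\&\le\int_\Gamma M\cdot\nabla\bar y\le\delta\|M\|_{L^1(\Gamma)}\le\delta(1-\bar\lambda).\end{aligned} \tag{5.4}$$

Equality holds throughout, so $M\cdot\nabla\bar y=\delta|M|$ almost everywhere. Put $\bar\mu=|M|/\delta$. Then $M=\bar\mu\nabla\bar y$, (3.2) holds, and $\bar\lambda+\delta\|\bar\mu\|_{L^1(\Gamma)}=1$. Equation (5.2) becomes (3.7).

If $\bar\lambda>0$, then $\|M_k\|_{L^1(\Gamma)}$ is bounded, and (4.2) and (4.3) give the second part of (5.1). In this case we divide both multipliers by $\bar\lambda$.

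*Step 2: $n\ge3$, $\Omega$ is convex, and $\bar y$ is affine.* Now $\bar v$ and $\bar u$ are smooth. If $|\nabla\bar y|<\delta$, then $y_{\bar v+t\zeta}$ is feasible for smooth $\zeta$ and small $|t|$. So (3.7) holds with $\bar\lambda=1$ and $\bar\mu=0$.

Suppose that $\nabla\bar y=\delta e$ with $|e|=1$. Then $\varphi$ vanishes on the interval $\bar y(\bar\Omega)$, so $\varphi'(\bar y)=0$. For harmonic $z\in C^\infty(\bar\Omega)$ we have $y_{\bar v+tz}=\bar y+tz+o(t)$ in $C^1(\bar\Omega)$. If $\partial_ez<0$ on $\Gamma$, this state is feasible for small $t>0$, whence $J'(\bar y)z\ge0$. Replacing $z$ by $z-\varepsilon\,e\cdot x$ shows that the same is true if $\partial_ez\le0$.

Thus $\partial_ez|_\Gamma\mapsto-J'(\bar y)z$ is a well-defined positive linear functional on a subspace of $C(\Gamma)$ containing the constants. By the Hahn–Banach theorem there is a measure $\tau\ge0$ on $\Gamma$ such that

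$$J'(\bar y)z+\int_\Gamma\partial_ez\,d\tau=0\quad\text{for all harmonic }z\in C^\infty(\bar\Omega). \tag{5.5}$$

We claim that $\tau\in H^{1/2}(\Gamma)$. Choose $\psi\in C^\infty(\bar\Omega)$ with $\psi=-N\alpha\bar u$ and $\partial_\nu\psi=N\beta\bar u$ on $\Gamma$. For harmonic $z\in Y$, Green's formula gives

$$J'(\bar y)z=\int_\Omega gz,\qquad g=\bar y-y_d+\Delta\psi\in L^2(\Omega). \tag{5.6}$$

Let $E$ be the Newtonian kernel, extend $g$ by zero, and put $V=E*\tau$ and $W=E*g$. Then $W\in H^2_{\rm loc}(R^n)$, and $V\in W^{1,s}_{\rm loc}(R^n)$ for $1<s<n/(n-1)$. Taking $z=E(x-\cdot)$ in (5.5), we find
$$\partial_eV=W\quad\text{in }R^n\setminus\bar\Omega.$$

Let $D\supset\bar\Omega$ be an open ball of radius $L$, and let $x\in D\setminus\bar\Omega$. By convexity, one of the two half-lines from $x$ parallel to $e$ misses $\bar\Omega$. Integrating along it over a length $3L$, we get
$$|D^jV(x)|\le C+\int_{-3L}^{3L}|D^jW(x+te)|\,dt,\qquad j=0,1,2.$$
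Hence $V\in H^2(D\setminus\bar\Omega)$. The interior and exterior traces of $V$ agree, and so they belong to $H^{3/2}(\Gamma)$. Uniqueness for the Dirichlet problem in $W^{1,s}(\Omega)$ then gives $V\in H^2(\Omega)$.

The measure $\tau=-\Delta V$ is the jump of $\partial_\nu V$ across $\Gamma$, which proves the claim. We take $\bar\lambda=1$ and $\bar\mu=\tau/\delta$. Then (3.7) follows from (5.5) by density.

*Step 3: The adjoint state.* By (5.1), the right-hand side of (3.4) belongs to $H^{1/2}(\Gamma)$. Let $\bar p\in H^1(\Omega)$ be the solution of (3.3) and (3.4). Then (3.5) follows from (3.6) and (3.7).

*Step 4: Normality.* Suppose that $\bar\lambda=0$. Under H1 we may take $z=\bar y$ in (3.7). This gives $\delta^2\int_\Gamma\bar\mu=0$, contrary to (3.1).

Under H2, $\bar\mu$ vanishes on an open part of $\Gamma$. By (3.4) and (3.5), $\bar p$ and $\partial_\nu\bar p$ vanish there too. Extend $\bar p$ by zero across this part. Unique continuation for $-\Delta+a$ with bounded $a$ [13, Section 17.2] gives $\bar p=0$. Thus $\bar\mu\,\partial_\nu\bar y=0$, and testing (3.5) with $\bar v$ gives $\int_\Gamma\bar\mu|\nabla_\Gamma\bar y|^2=0$. Again $\bar\mu=0$, a contradiction.

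So $\bar\lambda=1$ in both cases, and (5.1) gives the stated regularity. □

## 6. Proof of Theorem 3

*Step 1: The data.* The pairs $(x_0,x_1)$ with $[x_0,x_1]\subset\Omega$ form a nonempty, open, proper subset of the connected set $\Omega\times\Omega$. This subset cannot be relatively closed. Hence there is a segment $\Sigma=[x_0,x_1]\subset\bar\Omega$, with endpoints in $\Omega$, that meets $\Gamma$. Fix any such segment and put
$$e=\frac{x_1-x_0}{|x_1-x_0|},\qquad\bar y=\delta\,e\cdot x,\qquad\bar u=B\bar y.$$
Let $\chi_j$ be a smooth function of integral one, radial about $x_j$ and supported in a small ball of $\Omega$. With $\psi$ as in (5.6), define
$$y_d=\bar y+\Delta\psi+\chi_1-\chi_0.$$
By (5.6) and the mean value property, $J'(\bar y)z=z(x_0)-z(x_1)$ for all harmonic $z\in Y$.

The segment $\Sigma$ is a $C^1$ limit of curves in $\Omega$. So every feasible $y$ satisfies $y(x_1)-y(x_0)\le\delta|x_1-x_0|$, that is, $J'(\bar y)(y-\bar y)\ge0$. By convexity of the problem, $\bar y$ is its solution.

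*Step 2: The multiplier.* Define a measure $\tau\ge0$ on $\Gamma$ by
$$\int_\Gamma f\,d\tau=\int_\Sigma\mathcal Hf\,ds,\qquad f\in C(\Gamma).$$
For harmonic $z\in C^\infty(\bar\Omega)$ we have $\int_\Gamma\partial_ez\,d\tau=z(x_1)-z(x_0)$. Hence $\bar\mu=\tau/\delta$ satisfies (3.8) with $\lambda=1$.

Let $(\lambda,\mu)$ be any solution of (3.8), and put $V=E*(\mu-\lambda\bar\mu)$. As in Section 5, $\partial_eV=0$ outside $\bar\Omega$. Since $V$ tends to zero at infinity, it vanishes on all lines parallel to $e$ that miss $\bar\Omega$. The exterior of $\Omega$ is connected because $\Gamma$ is, so $V=0$ there by analyticity. Then $V$ is a harmonic function in $W_0^{1,s}(\Omega)$, and it vanishes in $\Omega$ as well. Thus $\mu=\lambda\bar\mu$.

*Step 3: Lack of integrability.* Let $x_*\in\Sigma\cap\Gamma$. The signed distance to $\Gamma$ is smooth near $x_*$, and its restriction to $\Sigma$ has an interior minimum there. Hence $d(x_*+se)\le C_0s^2$ for small $|s|$ and some $C_0>0$. Put
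$$\Sigma_\varepsilon=\{x_*+se:|s|<\varepsilon\},\qquad\Gamma_\varepsilon=\{\xi\in\Gamma:\operatorname{dist}(\xi,\Sigma_\varepsilon)<3C_0\varepsilon^2\}.$$
The set $\Gamma_\varepsilon$ is covered by $O(1/\varepsilon)$ balls of radius $O(\varepsilon^2)$. Its area is therefore at most $C\varepsilon^{2n-3}$.

If $x\in\Sigma_\varepsilon\cap\Omega$, then $\Gamma_\varepsilon$ contains all points of $\Gamma$ within distance $2d(x)$ of $x$. By (2.2), $\int_{\Gamma_\varepsilon}P(x,\xi)\,d\xi\ge c$. The points of $\Sigma_\varepsilon\cap\Gamma$ belong to $\Gamma_\varepsilon$. It follows that $\tau(\Gamma_\varepsilon)\ge c\varepsilon$.

The exponent conjugate to $r$ is $2n-3$. If $\tau$ belonged to $L^r(\Gamma)$, Hölder's inequality would give
$$c\varepsilon\le C\varepsilon\,\|\tau\|_{L^r(\Gamma_\varepsilon)}=o(\varepsilon),$$
which is impossible.

Finally, $\tau$ dominates arc length on $\Sigma\cap\Gamma$, a set of zero area. This proves the last assertion. □

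## 7. Dirichlet Control with Constraints on the Control

Let $\alpha=0$ and $\beta=1$. We add to (P) the constraint
$$u\in K=\{u\in L^2(\Gamma):u_a\le u\le u_b\ \text{a.e.}\},$$
with constants $-\infty\le u_a<0<u_b\le+\infty$. By the maximum principle, this constraint enters the estimate of Section 4 with a favorable sign.

**Theorem 5.** *Let $\bar y$ be a local solution of this problem with control $\bar u$, and let $\Omega$ be convex. Assume that $\bar y$ is not affine or that all principal curvatures of $\Gamma$ are positive. Then there exist $\bar\lambda\in\{0,1\}$, $\bar\mu\in L^2(\Gamma)$, and $\bar p\in H^1(\Omega)$ satisfying* (3.1)–(3.4) *and*

$$\langle\bar\lambda N\bar u-\partial_\nu\bar p,\ u-\bar u\rangle+\int_\Gamma\bar\mu\,\nabla_\Gamma\bar u\cdot\nabla_\Gamma(u-\bar u)\ge0\qquad\forall u\in K\cap H^1(\Gamma). \tag{7.1}$$

*If $\varphi$ is linear, then $\bar\lambda=1$.*

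*Proof.* We impose $v\in K$ in the penalized problem. Lemma 2 remains true, with the Euler equation replaced by

$$\ell_k(v-v_k)\ge0\qquad\forall v\in K\cap H^1(\Gamma). \tag{7.2}$$

Lemma 3, cases (i) and (ii) of Theorem 4, and the identification (5.4) used the Euler equation only through the inequalities
$$\ell_k(Av_k)\le0,\qquad\ell_k(q_k)\le0,\qquad\ell_k(v_k-\bar v)\le0.$$
The third follows from (7.2) with $v=\bar v$. The first follows with $v=Rv_k$, which belongs to $K$ because $R$ is an averaging operator. So Lemma 3 holds.

For the second inequality, note that $M_k\in H^1(\Gamma)^n$. Hence $\ell_k(\zeta)=(\eta,\zeta)$ for some $\eta\in L^2(\Gamma)$. By (7.2), $\eta\ge0$ where $v_k<u_b$, and $\eta\le0$ where $v_k>u_a$. The maximum principle gives $u_a\le y_k\le u_b$ in $\Omega$. Taking nontangential limits, we find $\partial_\nu y_k\ge0$ almost everywhere on $\{v_k=u_b\}$, and $\partial_\nu y_k\le0$ almost everywhere on $\{v_k=u_a\}$. Thus $\eta q_k\le0$ almost everywhere, and $\ell_k(q_k)\le0$.

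We now obtain $\bar\lambda$, $\bar\mu$, and $\bar p$ satisfying (3.1)–(3.4) as in Section 5. By (5.3) and (5.4), $\theta_k\ell_k(v_k-\bar v)\to0$. So the limit of (7.2) is
$$\bar\lambda J'(\bar y)z+\int_\Gamma\bar\mu\,\nabla\bar y\cdot\nabla z\ge0,\qquad z=\bar S(u-\bar u),\quad u\in K\cap H^1(\Gamma).$$
By (3.6), this is (7.1). If $\varphi$ is linear and $\bar\lambda=0$, the choice $u=0$ gives $z=-\bar y$. Then $\delta^2\int_\Gamma\bar\mu\le0$, contrary to (3.1). □

## References

1. Baratchart L, Leblond J, Seyfert F (2009) Constrained extremal problems in the Hardy space $H^2$ and Carleman's formulas. INRIA Report 7087, arXiv:0911.1441
2. Barbu V (1984) Optimal Control of Variational Inequalities. Pitman, Boston
3. Brenner SC, Sung LY, Wollner W (2020) A one dimensional elliptic distributed optimal control problem with pointwise derivative constraints. arXiv:2003.08504
4. Brezis H, Stampacchia G (1968) Sur la régularité de la solution d'inéquations elliptiques. Bull Soc Math France 96:153–180
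5. Casas E, Fernández LA (1993) Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state. Appl Math Optim 27:35–56
6. Casas E, Mateos M, Vexler B (2014) New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim Calc Var 20:803–822
7. Deckelnick K, Günther A, Hinze M (2009) Finite element approximation of elliptic control problems with constraints on the gradient. Numer Math 111:335–350
8. De Pascale L, Evans LC, Pratelli A (2004) Integral estimates for transport densities. Bull London Math Soc 36:383–395
9. Egorov YuV, Kondrat'ev VA (1969) The oblique derivative problem. Math USSR-Sb 7:139–169
10. Gong W, Tan Z (2023) A new finite element method for elliptic optimal control problems with pointwise state constraints in energy spaces. arXiv:2306.03246
11. Grisvard P (1985) Elliptic Problems in Nonsmooth Domains. Pitman, Boston
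12. Hörmander L (1966) Pseudo-differential operators and non-elliptic boundary problems. Ann of Math 83:129–209
13. Hörmander L (1985) The Analysis of Linear Partial Differential Operators III. Springer-Verlag, Berlin
14. Krantz SG (2005) Calculation and estimation of the Poisson kernel. J Math Anal Appl 302:143–148
15. Mackenroth U (1986) On some elliptic optimal control problems with state constraints. Optimization 17:595–607
16. Ortner C, Wollner W (2011) A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state. Numer Math 118:587–600
17. Reilly RC (1977) Applications of the Hessian operator in a Riemannian manifold. Indiana Univ Math J 26:459–472
18. Schiela A (2009) State constrained optimal control problems with states of low regularity. SIAM J Control Optim 48:2407–2432
19. Taylor ME (1996) Partial Differential Equations II. Springer-Verlag, New York
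20. Wollner W (2012) Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains. SIAM J Control Optim 50:2117–2129
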